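# RELAXATION OF THE SMOOTHED BILEVEL TOTAL VARIATION PROBLEM WITH $H^1$ WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilevel selection of a total variation weight by a variance corridor is studied for planar denoising. The weights are penalized in $H^1$ and kept between positive bounds, and the predual lower-level problem is smoothed by a fixed multiple of the Laplacian. For exactly enforced pointwise constraints, and for a class of windows containing continuous and box filters, the relaxation of this problem is computed. Minimizing weights can develop pinholes. In the limit, these turn into a quadratic penalty with at most two thresholds per point, add a measure to the residual variance, and have an explicit price in $H^1$. The relaxed problem has a solution and the same optimal value. If the $L^2$-smoothing parameter is positive and at most the Laplacian one, there are smooth data and non-constant bounds for which, with a constant window, the unrelaxed problem has no solution. For these data the optimal weights of the Moreau–Yosida regularized problems converge only weakly, and the restored images do not converge to the image belonging to the limit weight.

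**Key words.** Weighted total variation, bilevel optimization, variance corridor, control of obstacles, relaxation, capacity.

**AMS subject classifications.** 49J45, 49J40, 35B27, 94A08

## 1. Introduction

Total variation denoising with a spatially varying weight $\alpha$ can smooth flat regions of an image strongly while sparing its details. Hintermüller and Rautenberg [15] select $\alpha$ by bilevel optimization. Their lower-level problem is the Fenchel predual, whose unknown is a vector field with $|\mathbf p|_\infty\le\alpha$. For data $f$ on $\Omega\subset\mathbb R^2$ the restored image is $f+\operatorname{div}\mathbf p$. The upper level asks that local averages of the squared residual $(\operatorname{div}\mathbf p)^2$ stay in a corridor.

To obtain a differentiable problem, they add a Dirichlet energy to the predual and penalize the constraint. With $V:=H_0^1(\Omega)^2$, $\beta>0$ and $\gamma\ge0$, put
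$$b(\mathbf p,\mathbf q):=\beta(\nabla\mathbf p,\nabla\mathbf q)+\gamma(\mathbf p,\mathbf q)+(\operatorname{div}\mathbf p,\operatorname{div}\mathbf q),\qquad Q(\mathbf q):=\tfrac12b(\mathbf q,\mathbf q)+(f,\operatorname{div}\mathbf q).$$
Let $\mathbf p_\epsilon(\alpha)$ minimize $Q+\frac1\epsilon\mathcal P_\delta(\cdot,\alpha)$ over $V$, where $\mathcal P_\delta$ is a Moreau–Yosida type penalty. Let $\mathbf p_0(\alpha)=\mathbf p(\alpha)$ minimize $Q$ over
$$\mathbf K(\alpha):=\{\mathbf q\in V:\ |\mathbf q|_\infty\le\alpha\text{ a.e.}\}.$$
For $\epsilon\ge0$ the bilevel problem is
$$(\mathbb P_\epsilon)\qquad \text{minimize}\quad J(\mathbf p,\alpha):=F\big(R(\operatorname{div}\mathbf p)^2\big)+\frac\lambda2|\alpha|_{H^1}^2\quad\text{s.t. }\alpha\in\mathcal A_{\rm ad},\ \mathbf p=\mathbf p_\epsilon(\alpha).$$
Here $R$ averages over windows and $F$ penalizes violations of the corridor; see section 2.

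For $\epsilon>0$ this problem has a solution [15, Theorem 6.1], and it is the basis of the algorithm in [16]. The convergence theory for the constraint sets in [15], however, needs weights bounded in $W^{1,p}$ with $p>2$. We therefore ask: *what does the problem with $H^1$ weights become when the constraint is enforced exactly and the Laplacian is kept?*

The answer is that the penalty can return, now as a control variable. At finite cost in $H^1$, the weight can drop from $\alpha(x)$ to a level $a$ on many tiny holes. Let $c(dx,da)$ be the capacity density of these holes, and set
$$\kappa:=\frac{2\beta(1+\beta)}{1+2\beta},\qquad \vartheta:=\frac{2\beta^2}{(1+2\beta)^2}.\tag{1.1}$$
In the limit the holes have three effects.

- The lower-level energy acquires the term $\frac\kappa2\sum_i\int((|p_i|-a)^+)^2\,dc$.
- The squared residual acquires the measure $\vartheta\sum_i\int((|p_i|-a)^+)^2\,c(\cdot,da)$. The corridor sees this variance, although the limit image does not contain it.
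- The squared $H^1$-norm of the weight grows by $\int(\alpha-a)^2\,dc$.

We prove that this list is complete: any weakly convergent sequence of weights is matched, at no larger price, by holes with at most two levels per point (Theorem 4.3). Conversely, every $c$ is realized at exactly its price (Theorem 4.4). This gives the relaxation of $(\mathbb P_0)$ (Theorem 5.1). For $0<\gamma\le\beta$ we also construct data, with a constant window and non-constant bounds, for which the holes are unavoidable and are produced by the solutions of $(\mathbb P_\epsilon)$ as $\epsilon\to0$ (Theorem 6.1). For general data and $\epsilon\to0$, we prove only an upper bound on the optimal values.

Concerning earlier work, stability of obstacle problems under weak convergence in $W^{1,p}$, $p>2$, is due to Boccardo and Murat [6]; see [18] for a survey. Its failure for $p=2$, and the construction of holes used below, go back to Carbone and Colombini [8] and Cioranescu and Murat [9]. Limits of arbitrary obstacles have an abstract integral representation [3, 11], with a vector-valued theory in [10]. Capacitary measures were introduced as relaxed controls in shape optimization in [7]. What an optimizer needs in addition, and what we determine, is which limits can be bought at which $H^1$-price. Control of a scalar unilateral obstacle in $H^1$ is treated in [1, 2, 17] and, for prescribed perforations, in [20], while [4] obtains compactness from an $H^2$-cost. Existence for unsmoothed bilevel problems on compact classes of continuous weights is studied in [19]. We are not aware of a relaxation formula or a nonexistence result for $(\mathbb P_0)$.

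Two features separate our problem from the scalar theory. The operator is a Lamé system without a maximum principle, and the objective is not weakly continuous. We handle both through a property of planar measures that underlies Delort's theorem on vortex sheets [12]: without concentration at points, a bounded kernel contributes nothing in the limit.

Section 2 fixes the setting. Section 3 reduces the Lamé system to scalar equations, and section 4 characterizes the limit states. The relaxed bilevel problem is the subject of section 5, and section 6 contains the nonexistence result.

## 2. Notations and preliminaries

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $f\in L^2(\Omega)$, $\beta,\lambda>0$ and $\gamma\ge0$. We use $|\alpha|_{H^1}^2=|\alpha|_{L^2}^2+|\nabla\alpha|_{L^2}^2$ and
$$\mathcal A_{\rm ad}:=\{\alpha\in H^1(\Omega):\underline\alpha\le\alpha\le\overline\alpha\},$$
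where $\underline\alpha,\overline\alpha\in H^2(\Omega)$ satisfy $0<\underline a\le\underline\alpha\le\overline\alpha$ for a constant $\underline a$. The operator $\mathcal L:=-\beta\Delta+\gamma-\nabla\operatorname{div}:V\to V^*$ is the one induced by $b$, so that $Q'(\mathbf p)=\mathcal L\mathbf p-\nabla f$.

The penalty of [15] is $\mathcal P_\delta(\mathbf q,\alpha)=\sum_i\int G_\delta(|q_i|-\alpha)\,dx$, where $G_\delta(0)=G_\delta'(0)=0$ and $G_\delta''(r)=\min(r^+/\delta,1)$. The parameter $\delta>0$ may depend on $\epsilon$ but stays bounded.

For $0<\underline\sigma\le\overline\sigma$ and a finite measure $\rho\ge0$ on $\overline\Omega$, let
$$R\rho(x):=\int w(x,y)\,d\rho(y),\qquad F(v):=\frac12\int_\Omega\big((v-\overline\sigma^2)^+\big)^2+\big((\underline\sigma^2-v)^+\big)^2dx .$$
We assume that the window $w$ is bounded and Borel and that, for every $y\in\overline\Omega$, it is continuous at $(x,y)$ for a.e. $x$. Box filters are included. By Fubini's theorem, for a.e. $x$ the function $w(x,\cdot)$ is continuous $\rho$-a.e. Hence $F\circ R$ is continuous under weak* convergence of nonnegative measures on $\overline\Omega$.

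Functions in $H^1$ are identified with Borel quasi-continuous representatives. A measure is *diffuse* if it vanishes on sets of $H^1$-capacity zero. We use two standard facts.

- A finite measure in $H^{-1}(\Omega)$ is diffuse [5], and it acts on $H_0^1\cap L^\infty$ by integration.
- For a finite diffuse measure $\pi\ge0$ there are increasing compact sets $C_j\subset\Omega$, whose union has full measure, such that $\pi|_{C_j}\in H^{-1}(\Omega)$ [13, Theorem 2.2.4].

**Lemma 2.1.** *Let $\alpha\in\mathcal A_{\rm ad}$, $\mathbf p\in\mathbf K(\alpha)$ and $\boldsymbol\mu\in V^*$. If $\langle\boldsymbol\mu,\mathbf q-\mathbf p\rangle\le0$ for all $\mathbf q\in\mathbf K(\alpha)$, then each $\mu_i$ is a finite diffuse measure and*
$$p_i\mu_i=\alpha|\mu_i|.\tag{2.1}$$

*Proof.* Replacing $p_i$ by any $\psi\in C_c^\infty(\Omega)$ with $|\psi|\le\underline a$ shows that $\mu_i$ is a finite measure. Replacing it by $\alpha\zeta$, with $\zeta\in C_c^\infty(\Omega)$ and $|\zeta|\le1$, gives $\int\alpha\,d|\mu_i|\le\int p_i\,d\mu_i$. Since $|p_i|\le\alpha$ quasi-everywhere, (2.1) follows. ∎

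We write $|\boldsymbol\mu|:=|\mu_1|+|\mu_2|$. For measures, "$\lim$" means the limit against $C_c(\Omega)$, and we pass to subsequences so that all such limits exist. For $y_n,z_n\rightharpoonup0$ in $H^1(\Omega)$ we set
$$[y,z]:=\lim\nabla y_n\cdot\nabla z_n\,dx.$$
A *test sequence* is a locally uniformly bounded sequence $\psi_n\rightharpoonup\psi$ in $H^1(\Omega)$. For it, $\tilde\psi_n:=\psi_n-\psi$.

## 3. Weakly convergent weights and the Lamé operator

In this section $\alpha_n\in\mathcal A_{\rm ad}$, $\alpha_n\rightharpoonup\alpha$ in $H^1(\Omega)$, and $\mathbf p_n:=\mathbf p(\alpha_n)$. Testing the variational inequality with $\mathbf 0$ gives $b(\mathbf p_n,\mathbf p_n)\le|f|_{L^2}^2$. Thus $\mathbf p_n\rightharpoonup\mathbf p\in\mathbf K(\alpha)$ along a subsequence. Put
$$\boldsymbol\mu_n:=-Q'(\mathbf p_n),\qquad\boldsymbol\mu:=-Q'(\mathbf p),$$
so that $\boldsymbol\mu_n\rightharpoonup\boldsymbol\mu$ in $V^*$. The triple $(\alpha_n,\mathbf p_n,\boldsymbol\mu_n)$ satisfies (2.1), but its limit need not.

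**Lemma 3.1.** *The masses $|\boldsymbol\mu_n|(\Omega)$ are bounded, and*
$$\lim_{r\to0}\ \sup_{n,x}|\boldsymbol\mu_n|(B_r(x))=0,\qquad\lim_{r\to0}\ \limsup_{n\to\infty}\int_{\{\operatorname{dist}(\cdot,\partial\Omega)<r\}}|\nabla\mathbf p_n|^2dx=0 .$$

*Proof.* Let $\zeta\ge0$ be Lipschitz on $\overline\Omega$. By (2.1), $\int\zeta\alpha_n\,d|\boldsymbol\mu_n|=-\langle Q'(\mathbf p_n),\zeta\mathbf p_n\rangle$. Expanding the right side and using $-s^2-fs\le f^2/4$, we get
$$\underline a\int\zeta\,d|\boldsymbol\mu_n|+\beta\int\zeta|\nabla\mathbf p_n|^2dx\le\frac14\int\zeta f^2dx+C\,\big|\,|\mathbf p_n||\nabla\zeta|\,\big|_{L^2}.$$
The choice $\zeta=1$ bounds the masses. For the first limit, take the logarithmic cutoff between $B_r(x)$ and $B_{\sqrt r}(x)$. It has $|\nabla\zeta|^2_{L^2}\le4\pi/|\log r|$, and the $\mathbf p_n$ are uniformly bounded.

For the second limit, let $d=\operatorname{dist}(\cdot,\partial\Omega)$ and $\zeta=\min(1,(2-d/r)^+)$. As $n\to\infty$, the last norm tends to at most $2|\mathbf p/d|_{L^2(\{d<2r\})}$. This vanishes as $r\to0$ by Hardy's inequality. ∎

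In particular, $\boldsymbol\mu$ is a finite diffuse measure. Define $\mathbf v_n\in V$ by the decoupled equations
$$-\kappa\Delta\mathbf v_n=\boldsymbol\mu_n-\boldsymbol\mu .$$
Then $\mathbf v_n\rightharpoonup\mathbf 0$. The next result explains the constants (1.1).

**Proposition 3.2.** *The following statements hold.*

(a) *$\mathbf p_n-(\mathbf p-\mathbf v_n)\to\mathbf 0$ locally uniformly in $\Omega$.*

(b) *For every test sequence and $i=1,2$,*
$$\lim\psi_n\mu_{n,i}=\psi\mu_i+\kappa[\tilde\psi,v_i].\tag{3.1}$$

(c) *Weakly\* on $\overline\Omega$, $(\operatorname{div}\mathbf p_n)^2dx\to(\operatorname{div}\mathbf p)^2dx+\vartheta\sum_i[v_i,v_i]$.*

*Proof.* Let $\mathbf d_n:=\mathbf p_n-\mathbf p$, so that $\mathcal L\mathbf d_n=\boldsymbol\mu-\boldsymbol\mu_n=\kappa\Delta\mathbf v_n$.

*Step 1: Proof of (a).* Kelvin's fundamental solution of $\mathcal L_0:=-\beta\Delta-\nabla\operatorname{div}$ is
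$$\Gamma=\frac1\kappa\,\mathcal N I+\Theta,\qquad\mathcal N(x)=-\frac{\log|x|}{2\pi},\qquad\Theta(x)=\frac1{4\pi\beta(1+\beta)}\frac{x\otimes x}{|x|^2}.$$
Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on an open set $U$, and put $\boldsymbol\nu_n:=\zeta(\boldsymbol\mu_n-\boldsymbol\mu)$. These measures are bounded and tend weakly* to zero. Hence $\mathcal N*\boldsymbol\nu_n\to\mathbf0$ in $L^2_{\rm loc}$, by compactness of $W^{1,s}_{\rm loc}$ in $L^2_{\rm loc}$ for $1<s<2$.

Moreover, $\Theta*\boldsymbol\nu_n\to\mathbf0$ locally uniformly. To see this, split $\Theta$ into a smooth kernel and a bounded kernel supported in $B_r(0)$. The contribution of the first tends to zero by equicontinuity. That of the second is uniformly small for small $r$, by Lemma 3.1.

On $U$ we have
$$\mathcal L_0(\mathbf d_n+\Gamma*\boldsymbol\nu_n)=-\gamma\mathbf d_n,\qquad\Delta(\mathbf v_n-\kappa^{-1}\mathcal N*\boldsymbol\nu_n)=\mathbf0 .$$
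Both functions in parentheses, and the right sides, tend to zero in $L^2(U)$. By interior estimates the functions tend to zero in $H^2_{\rm loc}(U)$, hence locally uniformly. Their sum is $\mathbf d_n+\mathbf v_n+\Theta*\boldsymbol\nu_n$, which proves (a). In particular, $v_{n,i}$ is a test sequence.

*Step 2: Proof of (b).* For $\zeta\in C_c^\infty(\Omega)$,
$$\int\zeta\psi_n\,d\mu_{n,i}=\langle\mu_i,\zeta\psi_n\rangle+\kappa\int\nabla v_{n,i}\cdot\nabla(\zeta\psi_n)\,dx .$$
The first term converges to $\int\zeta\psi\,d\mu_i$. In the second, $\nabla(\zeta\psi_n)-\zeta\nabla\tilde\psi_n$ converges strongly in $L^2$ and drops out in the limit.

*Step 3: Proof of (c).* Write $\operatorname{curl}\mathbf q=\partial_1q_2-\partial_2q_1$. Taking the divergence and the curl of $\mathcal L\mathbf d_n=\kappa\Delta\mathbf v_n$ shows that
$$(1+\beta)\operatorname{div}\mathbf d_n+\kappa\operatorname{div}\mathbf v_n\qquad\text{and}\qquad\beta\operatorname{curl}\mathbf d_n+\kappa\operatorname{curl}\mathbf v_n$$
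have Laplacians bounded in $L^2$. Both expressions therefore tend to zero strongly in $L^2_{\rm loc}$.

For two fields, $\nabla\mathbf y:\nabla\mathbf z-\operatorname{div}\mathbf y\operatorname{div}\mathbf z-\operatorname{curl}\mathbf y\operatorname{curl}\mathbf z$ is a sum of Jacobians. It tends to zero in distributions along weakly null sequences. Let $A:=\lim(\operatorname{div}\mathbf v_n)^2$ and $A':=\lim(\operatorname{curl}\mathbf v_n)^2$. Then $A+A'=\sum_i[v_i,v_i]$. By (a), and (3.1) with $\psi_n=d_{n,i}+v_{n,i}$,
$$0=\sum_i[d_i+v_i,v_i]=\Big(1-\frac\kappa{1+\beta}\Big)A+\Big(1-\frac\kappa\beta\Big)A'=\frac{A-A'}{1+2\beta}.$$
Thus $\lim(\operatorname{div}\mathbf d_n)^2=\kappa^2(1+\beta)^{-2}A=\vartheta\sum_i[v_i,v_i]$. By Lemma 3.1, no mass reaches $\partial\Omega$. ∎

## 4. Relaxed controls

Let $S_a(r):=\operatorname{sign}(r)(|r|-a)^+$.

**Definition 4.1.** *A relaxed control is a pair $(\alpha,c)$, where $\alpha\in\mathcal A_{\rm ad}$ and $c\ge0$ is a Borel measure on $\{(x,a):\underline\alpha(x)\le a<\alpha(x)\}$ with diffuse $x$-marginal and finite price*
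$$\Pi(\alpha,c):=\int(\alpha(x)-a)^2\,dc(x,a).$$
*For $\mathbf q\in\mathbf K(\alpha)$, let $E_c(\mathbf q)$ be the $x$-marginal of $\sum_iS_a(q_i(x))^2\,c$. The relaxed state and the relaxed squared residual are*
$$\mathbf p(\alpha,c):=\operatorname*{arg\,min}_{\mathbf q\in\mathbf K(\alpha)}\Big(Q(\mathbf q)+\frac\kappa2E_c(\mathbf q)(\Omega)\Big),$$
$$\rho(\alpha,c):=(\operatorname{div}\mathbf p(\alpha,c))^2dx+\vartheta E_c(\mathbf p(\alpha,c)).$$

On $\mathbf K(\alpha)$ we have $S_a(q_i)^2\le(\alpha-a)^2$. The new term is therefore finite and convex, and it is continuous by dominated convergence. Hence the state is well defined, and $\mathbf p(\alpha,0)=\mathbf p(\alpha)$.

The measure $c$ will be extracted from a sequence of weights by the following pointwise argument.

**Lemma 4.2.** *Let $\Phi,X_1,X_2\in\mathbb R^3$, $m_1,m_2\ge0$, and let $\underline\alpha$ and $p_2\le p_1\le\alpha$ be real numbers. Put $h:=p_1-p_2$, and assume $m_2\le m_1$ if $h=0$. Suppose that, for $i=1,2$,*
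$$\Phi\cdot X_i=|X_i|^2+(\alpha-p_i)m_i,\qquad|X_i|^2\le(p_i-\underline\alpha)m_i,\tag{4.1}$$
$$|X_1|^2-hm_1\le X_1\cdot X_2=|X_2|^2+hm_2.\tag{4.2}$$
*Then there are $c_1,c_2\ge0$ and $a_1,a_2$, with $\underline\alpha\le a_k<\alpha$ whenever $c_k>0$, such that*
$$\sum_kc_k\big((p_i-a_k)^+\big)^2=|X_i|^2,\qquad\sum_kc_k(p_i-a_k)^+\le m_i,\qquad\sum_kc_k(\alpha-a_k)^2\le|\Phi|^2.$$
*The middle inequality is an equality if $p_i<\alpha$.*

*Proof.* If $X_2\ne0$, then $m_2>0$ by (4.1). In that case set
$$s_2:=|X_2|^2/m_2,\qquad a_2:=p_2-s_2\ge\underline\alpha,\qquad c_2:=m_2/s_2,\qquad Y_2:=X_2/s_2.$$
If $X_2=0$, set $a_2:=p_2$, $c_2:=0$, $Y_2:=0$, and note that $(\alpha-p_2)m_2=0$. In both cases $X_2=(p_2-a_2)Y_2$ and
$$|Y_2|^2=c_2,\qquad\Phi\cdot Y_2=c_2(\alpha-a_2),\qquad X_1\cdot Y_2=c_2(p_1-a_2).$$

The vector $X:=X_1-(p_1-a_2)Y_2$ is orthogonal to $Y_2$. With $m:=m_1-c_2(p_1-a_2)$, relations (4.1) and (4.2) give
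$$|X|^2=|X_1|^2-c_2(p_1-a_2)^2\le hm,\qquad\Phi\cdot X=|X|^2+(\alpha-p_1)m .$$
We have $m\ge0$. For $h>0$ this follows from the display, and for $h=0$ from $m\ge m_1-m_2$.

If $X=0$, then $(\alpha-p_1)m=0$, and we set $a_1:=p_1$, $c_1:=0$, $Y_1:=0$. Otherwise set
$$s_1:=|X|^2/m\in(0,h],\qquad a_1:=p_1-s_1,\qquad c_1:=m/s_1,\qquad Y_1:=X/s_1.$$
Then $a_1\ge p_2$. Also $a_1\ge\underline\alpha$: if $c_2>0$ this holds because $p_2>a_2$, and if $c_2=0$ it is the inequality in (4.1) for $i=1$.

The first two assertions now follow by substitution. Finally, $Y_1\perp Y_2$, $|Y_k|^2=c_k$ and $\Phi\cdot Y_k=c_k(\alpha-a_k)$. The third assertion is thus Bessel's inequality. ∎

**Theorem 4.3.** *Let $\alpha_n\in\mathcal A_{\rm ad}$ and $\alpha_n\rightharpoonup\alpha$ in $H^1(\Omega)$. Then there is a relaxed control $(\alpha,c)$ of the form*
$$c=c^1(dx)\,\delta_{a_1(x)}(da)+c^2(dx)\,\delta_{a_2(x)}(da)\tag{4.3}$$
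*such that, along a subsequence,*
$$\mathbf p(\alpha_n)\rightharpoonup\mathbf p(\alpha,c)\ \text{ in }V,\qquad(\operatorname{div}\mathbf p(\alpha_n))^2dx\to\rho(\alpha,c)\ \text{ weakly* on }\overline\Omega,\tag{4.4}$$
*and $\liminf|\alpha_n|^2_{H^1}\ge|\alpha|^2_{H^1}+\Pi(\alpha,c)$.*

*Proof.* We use the notation of section 3 and put $\phi_n:=\alpha-\alpha_n$. Since the masses of $\boldsymbol\mu_n$ are bounded, Proposition 3.2(a) allows us to replace $\mathbf p_n$ by $\mathbf p-\mathbf v_n$ in every product with $\boldsymbol\mu_n$. Hence (3.1) gives
$$\lim p_{n,j}\mu_{n,i}=p_j\mu_i-\kappa[v_j,v_i],\qquad\lim\alpha_n\mu_{n,i}=\alpha\mu_i-\kappa[\phi,v_i].\tag{4.5}$$

*Step 1: A substitute for the maximum principle.* Let $\mathbf e\in\mathbb R^2$, and let $T$ be continuous, nondecreasing and piecewise affine with finitely many kinks. We claim that
$$\lim T(\mathbf e\cdot\mathbf p_n)\,\mathbf e\cdot\boldsymbol\mu_n\le T(\mathbf e\cdot\mathbf p)\,\mathbf e\cdot\boldsymbol\mu.\tag{4.6}$$
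Put $s:=\mathbf e\cdot\mathbf p$, $s_n:=s-\mathbf e\cdot\mathbf v_n$ and $\psi_n:=T(s_n)$. Then
$$\nabla\tilde\psi_n=-T'(s_n)\nabla(\mathbf e\cdot\mathbf v_n)+(T'(s_n)-T'(s))\nabla s .$$
The last term tends to zero in $L^2$, because $\nabla s=0$ a.e. on the set where $s$ takes a kink value. Thus $[\tilde\psi,\mathbf e\cdot\mathbf v]\le0$, and (3.1) yields (4.6).

*Step 2: Signs.* Take $\mathbf e=\mathbf e_i$ and $T(r)=\max(-1,\min(r/\underline a,1))$. By (2.1), $T(p_{n,i})\mu_{n,i}=|\mu_{n,i}|$. Therefore
$$\lim|\mu_{n,i}|\le T(p_i)\mu_i\le|\mu_i|\le\lim|\mu_{n,i}| .$$
It follows that $\lim\mu_{n,i}^\pm=\mu_i^\pm$, and that $\mu_i^\pm$ is concentrated on $\{\pm p_i\ge\underline a\}$. By (3.1), the measures $[v_j,v_i]$ and $[\phi,v_i]$ are absolutely continuous with respect to $|\boldsymbol\mu|$.

Split $\Omega$ into four Borel sets according to the signs of $p_1$ and $p_2$. Relations (2.1), (3.1), (4.5) and (4.6) are invariant under a change of sign of the $i$-th component of all vector quantities. It thus suffices to work on $\Omega_+:=\{p_1\ge0,\ p_2\ge0\}$.

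For locally uniformly bounded $\psi_n$, the measure $\lim\psi_n\mu_{n,i}^-$ is locally dominated by a multiple of $\mu_i^-$, so it vanishes on $\Omega_+$. When limits are restricted to $\Omega_+$, we may therefore replace $\mu_{n,i}$ by $\mu^+_{n,i}$, which is concentrated on $\{p_{n,i}=\alpha_n\}$.

*Step 3: Pointwise relations.* On $\{p_{n,i}=\alpha_n\}$ we have $p_{n,i}\ge\underline\alpha$ and $p_{n,i}\ge p_{n,j}$. By (4.5), the following relations between measures hold on $\Omega_+$, for $j\neq i$:
$$\begin{aligned}
0&=\lim(\alpha_n-p_{n,i})\mu_{n,i}=(\alpha-p_i)\mu_i-\kappa[\phi,v_i]+\kappa[v_i,v_i],\\
0&\le\lim(p_{n,i}-\underline\alpha)\mu_{n,i}=(p_i-\underline\alpha)\mu_i-\kappa[v_i,v_i],\\
0&\le\lim(p_{n,i}-p_{n,j})\mu_{n,i}=(p_i-p_j)\mu_i-\kappa[v_i,v_i]+\kappa[v_i,v_j].
\end{aligned}$$
The last inequality is an equality on $\Omega_+\cap\{p_i\le p_j\}$. Indeed, apply (4.6) with $\mathbf e=\mathbf e_i-\mathbf e_j$ and $T(r)=r^+$. The function $(p_{n,i}-p_{n,j})^+$ vanishes $\mu_{n,j}^+$-a.e. and equals $p_{n,i}-p_{n,j}$ $\mu_{n,i}^+$-a.e. The right side of (4.6) vanishes on $\{p_i\le p_j\}$.

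The brackets of $(\phi,v_1,v_2)$ form a positive semidefinite matrix measure. At $|\boldsymbol\mu|$-a.e. point, the density of its absolutely continuous part is therefore the Gram matrix of vectors $\Phi,X_1,X_2$. Let $m_i$ be the density of $\mu_i/\kappa$. At each point, label the components so that $p_2\le p_1$, and so that $m_2\le m_1$ in case of a tie. The relations above are then (4.1) and (4.2).

*Step 4: The control.* Lemma 4.2 provides $c_k(x)$ and $a_k(x)$, which are Borel functions by their explicit formulas. Define $c$ by (4.3) with $c^k:=c_k|\boldsymbol\mu|$. Taking the four sign patterns together, we obtain
$$E_c(\mathbf p)=\sum_i[v_i,v_i],\qquad\Pi(\alpha,c)\le[\phi,\phi](\Omega)\le\liminf|\alpha_n|_{H^1}^2-|\alpha|_{H^1}^2,$$
and
$$\mu_i=\kappa\int S_a(p_i)\,c(\cdot,da)+\mu_i^0\qquad\text{with}\quad p_i\mu_i^0=\alpha|\mu_i^0| .$$
For $\mathbf q\in\mathbf K(\alpha)$, convexity of $Q$ and of $\frac12S_a^2$ gives
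$$Q(\mathbf q)-Q(\mathbf p)\ge-\langle\boldsymbol\mu,\mathbf q-\mathbf p\rangle\ge-\kappa\sum_i\int S_a(p_i)(q_i-p_i)\,dc\ge\frac\kappa2\big(E_c(\mathbf p)-E_c(\mathbf q)\big)(\Omega).$$
Hence $\mathbf p=\mathbf p(\alpha,c)$, and Proposition 3.2(c) completes (4.4). ∎

We now show that the price in Theorem 4.3 is exact.

**Theorem 4.4.** *For every relaxed control $(\alpha,c)$ there are $\alpha_n\in\mathcal A_{\rm ad}$ with $\alpha_n\rightharpoonup\alpha$ in $H^1(\Omega)$ such that (4.4) holds and*
$$|\alpha_n|_{H^1}^2\to|\alpha|_{H^1}^2+\Pi(\alpha,c).$$

*Proof.* Let $D:=\alpha-\underline\alpha$. We first treat *simple* controls
$$c=\sum_{k=1}^Ng_k(x)\,dx\,\delta_{a_k(x)},\qquad a_k:=\alpha-t_kD,\quad t_k\in(0,1],\quad0\le g_k\in C_c(\Omega).$$
The part of $c$ over $\{D=0\}$ contributes nothing and is ignored.

*Step 1: The holes.* Tile the plane by squares of side $1/n$. In each square, with center $x_0$, place $N$ disjoint discs of radius $r_0=1/(3Nn)$. On the $k$-th disc, let $\omega_{n,k}$ be the capacitary potential of the concentric disc of radius $r_0\exp(-2\pi n^2/g_k(x_0))$. Set $\omega_{n,k}=0$ elsewhere, and also on that disc if $g_k(x_0)=0$.

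Then $0\le\omega_{n,k}\le1$ and $-\Delta\omega_{n,k}=\nu_{n,k}-\sigma_{n,k}$. Here $\nu_{n,k}$ and $\sigma_{n,k}$ are uniform on the inner and outer circles, with mass $g_k(x_0)/n^2$ on each circle. The Dirichlet energies are bounded, so $\omega_{n,k}\rightharpoonup0$ in $H^1$ by Poincaré's inequality on the discs. For large $n$ the supports lie in a fixed compact subset of $\Omega$.

The mean of $\psi\in H_0^1$ over an outer circle differs from its mean over the square by at most $C|\nabla\psi|_{L^2(\text{square})}$. Summing over the squares gives $\sigma_{n,k}\to g_k$ strongly in $H^{-1}$.

Let $z\in H^1\cap L^\infty$, and let $\psi_n$ be a test sequence. Test the equation for $\omega_{n,k}$ with $\zeta z\psi_n$, where $\zeta\in C_c^\infty(\Omega)$. By dominated convergence, $\psi_n\nabla(\zeta z)$ converges strongly in $L^2$ and $\omega_{n,k}\nabla z\to0$ in $L^2$. We obtain
$$\lim\psi_nz\,\nu_{n,k}=\psi zg_k\,dx+[\tilde\psi,z\omega_k].\tag{4.7}$$
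The choices $\psi_n=z\omega_{n,k}$ and $\psi_n=z$ have the same left side. Consequently
$$[z\omega_k,z\omega_k]=z^2g_k\,dx.\tag{4.8}$$

*Step 2: Simple controls.* Put $\alpha_n:=\alpha-\sum_k(\alpha-a_k)\omega_{n,k}\in\mathcal A_{\rm ad}$. Then $\alpha_n\rightharpoonup\alpha$, and (4.8) gives $|\alpha_n|_{H^1}^2\to|\alpha|^2_{H^1}+\Pi(\alpha,c)$.

Let $\mathbf p:=\mathbf p(\alpha,c)$, $\boldsymbol\mu:=-Q'(\mathbf p)$ and $z_{k,i}:=S_{a_k}(p_i)$. The optimality condition for $\mathbf p$ and Lemma 2.1 give
$$\mu_i=\mu_i^0+\kappa\sum_kz_{k,i}g_k,\qquad\mu_i^0\in H^{-1},\quad p_i\mu_i^0=\alpha|\mu_i^0|.$$
In this step we define
$$v_{n,i}:=\sum_kz_{k,i}\,\omega_{n,k},\qquad\mathbf q_n:=\mathbf p-\mathbf v_n,\qquad\mu_{n,i}:=\mu_i^0+\kappa\sum_kz_{k,i}\,\nu_{n,k}.$$
On a $k$-th disc, with $\omega=\omega_{n,k}$,
$$q_{n,i}=\operatorname{sign}(p_i)\big((1-\omega)|p_i|+\omega\min(|p_i|,a_k)\big),\qquad\alpha_n=(1-\omega)\alpha+\omega a_k .$$
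Hence $\mathbf q_n\in\mathbf K(\alpha_n)$ and $q_{n,i}\mu_{n,i}=\alpha_n|\mu_{n,i}|$. By (4.7), these $\boldsymbol\mu_n$ and $\mathbf v_n$ satisfy (3.1).

Now apply section 3 to the true states $\bar{\mathbf p}_n:=\mathbf p(\alpha_n)$, and mark the resulting objects by a bar. Feasibility and complementarity of the two pairs give
$$(\bar p_{n,i}-q_{n,i})(\bar\mu_{n,i}-\mu_{n,i})\ge0$$
as measures. Replace $\bar{\mathbf p}_n$ by $\bar{\mathbf p}-\bar{\mathbf v}_n$ and use (3.1) for both pairs. This yields
$$\kappa[\bar v_i-v_i,\bar v_i-v_i]\le(\bar p_i-p_i)(\bar\mu_i-\mu_i).$$
Summed over $i$, the right side has total mass $-b(\bar{\mathbf p}-\mathbf p,\bar{\mathbf p}-\mathbf p)$. Thus $\bar{\mathbf p}=\mathbf p$ and the left side vanishes. By (4.8), $\sum_i[\bar v_i,\bar v_i]=\sum_i[v_i,v_i]=E_c(\mathbf p)$. Proposition 3.2(c) now gives (4.4). Since the limits are identified, the whole sequence converges.

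*Step 3: General controls.* Say that $c_j\to c$ if $\Pi(\alpha,c_j)\to\Pi(\alpha,c)$ and, for each $\zeta\in C^1(\overline\Omega)$,
$$\int\zeta\,dE_{c_j}(\mathbf q)\to\int\zeta\,dE_c(\mathbf q)\quad\text{uniformly for }\mathbf q\text{ in }V\text{-bounded subsets of }\mathbf K(\alpha).$$
In that case strong convexity gives $\mathbf p(\alpha,c_j)\to\mathbf p(\alpha,c)$ in $V$, and then $\rho(\alpha,c_j)\to\rho(\alpha,c)$ weakly*. The topologies involved are metrizable on bounded sets. By a diagonal argument, the theorem therefore passes from the $c_j$ to $c$. Three such approximations reduce $c$ to a simple control.

1. Let $\pi$ be the $x$-marginal of $(\alpha-a)^2c$, and choose compact sets $C_j$ for $\pi$ as in section 2. Restrict $c$ to $\{x\in C_j,\ \alpha(x)-a\ge1/j\}$. The errors are bounded by a constant times the discarded price, which tends to zero. The new marginal is finite, compactly supported and in $H^{-1}$.
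2. Round $t=(\alpha(x)-a)/D(x)$ up to a multiple of $1/N$. The errors are $O(1/N)$, because the mass is finite. Now $c=\sum_kc^k(dx)\delta_{a_k(x)}$ with compactly supported $c^k\in H^{-1}$.
3. Mollify the $c^k$. The mollifications converge strongly in $H^{-1}$, and the integrands $\zeta S_{a_k}(q_i)^2$ and $(\alpha-a_k)^2$ range over bounded subsets of $H^1$.

This completes the proof. ∎

## 5. The relaxed bilevel problem

**Problem $(\mathbb P_{\rm rel})$.** Over all relaxed controls $(\alpha,c)$,
$$\text{minimize}\quad J_{\rm rel}(\alpha,c):=F(R\rho(\alpha,c))+\frac\lambda2\Big(|\alpha|^2_{H^1}+\Pi(\alpha,c)\Big).$$

**Theorem 5.1.** *Under the assumptions of section 2, $(\mathbb P_{\rm rel})$ has a solution of the form (4.3), and*
$$\limsup_{\epsilon\to0}\,\min(\mathbb P_\epsilon)\le\inf(\mathbb P_0)=\min(\mathbb P_{\rm rel}).$$
*Every minimizing sequence of $(\mathbb P_0)$ has a subsequence for which $\alpha_n\rightharpoonup\alpha$ and (4.4) hold with a solution $(\alpha,c)$ of $(\mathbb P_{\rm rel})$. Every solution of $(\mathbb P_{\rm rel})$ arises in this way.*

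*Proof.* By Theorem 4.4 and the continuity of $F\circ R$, each value $J_{\rm rel}(\alpha,c)$ is a limit of values of $(\mathbb P_0)$. Thus $\inf(\mathbb P_0)\le J_{\rm rel}(\alpha,c)$. A minimizing sequence of $(\mathbb P_0)$ is bounded in $H^1$, and Theorem 4.3 turns it into a relaxed control with $J_{\rm rel}\le\inf(\mathbb P_0)$. This proves all claims except the first inequality.

For that inequality fix $\alpha$. We have
$$Q(\mathbf p_\epsilon(\alpha))+\tfrac1\epsilon\mathcal P_\delta(\mathbf p_\epsilon(\alpha),\alpha)\le Q(\mathbf p(\alpha)).$$
Since $G_\delta\ge G_{\sup\delta}$, weak cluster points of $\mathbf p_\epsilon(\alpha)$ are feasible and hence equal $\mathbf p(\alpha)$. The values of $Q$ converge as well, so the convergence is strong in $V$. Therefore $\limsup\min(\mathbb P_\epsilon)\le J(\mathbf p(\alpha),\alpha)$. ∎

The formula also bounds the influence of the holes.

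**Corollary 5.2.** *Let $(\alpha,c)$ solve $(\mathbb P_{\rm rel})$, with optimal value $J^*$. Then*
$$|\operatorname{div}\mathbf p(\alpha,c)-\operatorname{div}\mathbf p(\alpha)|_{L^2}^2\le\frac{2\beta}\lambda J^*,\qquad\vartheta E_c(\mathbf p(\alpha,c))(\Omega)\le\frac{8\beta^2}\lambda J^*.$$

*Proof.* Write $\mathbf p=\mathbf p(\alpha,c)$ and $\bar{\mathbf p}=\mathbf p(\alpha)$. Test each optimality condition with the other state, differentiating the convex $c$-term by monotone convergence. Adding the results gives
$$b(\mathbf p-\bar{\mathbf p},\mathbf p-\bar{\mathbf p})\le\kappa\sum_i\int(|p_i|-a)^+(\alpha-|p_i|)\,dc\le\frac\kappa2\Pi(\alpha,c).$$
Also $E_c(\mathbf p)(\Omega)\le2\Pi(\alpha,c)$. Now use $\Pi(\alpha,c)\le2J^*/\lambda$, $\kappa\le2\beta$ and $\vartheta\le2\beta^2$. ∎

Since $|\operatorname{div}\mathbf p(\underline\alpha)|_{L^2}\le|f|_{L^2}$, the value $J^*$ is bounded independently of $\beta$. Both effects thus disappear as $\beta\to0$ with $\lambda$ fixed.

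## 6. Nonexistence of optimal weights

We finally show that the relaxation cannot be dispensed with. The data below satisfy the requirements of [15, section 6], where the two bounds are allowed to coincide.

**Theorem 6.1.** *Let $\lambda>0$, $0<\gamma\le\beta$ and $w\equiv|\Omega|^{-2}$. There exist*

- *a datum $f\in C_c^\infty(\Omega)$ and a corridor $0<\underline\sigma<\overline\sigma$,*
- *smooth positive bounds $\underline\alpha\le\overline\alpha$, constant near $\partial\Omega$ and equal outside a disc,*
- *a relaxed control $(\overline\alpha,c^*)$ with state $\mathbf p^*$,*

*such that $\Pi(\overline\alpha,c^*)>0$, $E_{c^*}(\mathbf p^*)(\Omega)>0$, and the following statements hold.*

(i) *Problem $(\mathbb P_0)$ has no solution.*

(ii) *Let $(\mathbf p_n,\alpha_n)$ be a minimizing sequence of $(\mathbb P_0)$, or a sequence of solutions of $(\mathbb P_{\epsilon_n})$ with $\epsilon_n\downarrow0$. Then $\alpha_n\rightharpoonup\overline\alpha$ in $H^1$, $\mathbf p_n\rightharpoonup\mathbf p^*$ in $V$, and*
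$$|\alpha_n|^2_{H^1}\to|\overline\alpha|_{H^1}^2+\Pi(\overline\alpha,c^*),\qquad|\operatorname{div}\mathbf p_n|^2_{L^2}\to|\operatorname{div}\mathbf p^*|_{L^2}^2+\vartheta E_{c^*}(\mathbf p^*)(\Omega).$$

(iii) *The limit image $f+\operatorname{div}\mathbf p^*$ differs from $f+\operatorname{div}\mathbf p(\overline\alpha)$.*

*Proof.* We construct a convex lower bound for the objective which is attained only at a relaxed control. Put $\tau:=2\lambda/\beta$, $\xi:=(1+\beta)/\beta$ and $M:=\gamma-(1+\beta)\Delta$, so that $\mathcal L\nabla=\nabla M$.

*Step 1: The data.* For $\chi\in C_c^\infty(\Omega)$ let
$$f:=M^2\chi,\qquad\mathbf p^0:=\nabla M\chi,\qquad\mathbf z^0:=-2\xi\nabla\Delta\chi .$$
Then $Q'(\mathbf p^0)=0$ and $\mathcal L\mathbf z^0=-2\xi\nabla\operatorname{div}\mathbf p^0$. Near a point $x_0\in\Omega$, take $\chi$ to be a polynomial in $x_1$. Since $\gamma>0$, its derivatives of orders $1$, $3$ and $5$ can be chosen so that
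$$p_1^0=4,\qquad z_1^0=1,\qquad\Delta(p_1^0+z_1^0)=6\qquad\text{at }x_0 .$$

For $0\le m\in C_c^\infty(B_r)$, where $B_r=B_r(x_0)$, define $\mathbf p^*,\mathbf z,\mathbf q^*\in V$ by
$$Q'(\mathbf p^*)=-m\mathbf e_1,\qquad\mathcal L\mathbf z=-2\xi\nabla\operatorname{div}\mathbf p^*-m\mathbf e_1,\qquad\mathbf q^*:=\mathbf p^*+\mathbf z.\tag{6.1}$$
These fields are smooth in $\Omega$ and affine in $m$. They are also bounded, because $\mathcal L^{-1}$ maps $W^{-1,s}$ into $W_0^{1,s}$ for some $s>2$ [14].

For $m=0$ and small $r$, the strict inequalities
$$p_1^*>3,\quad0<z_1<2,\quad|p_2^*|<1,\quad|q_2^*|<1,\quad|\mathbf p^0|_\infty<q_1^*,\quad\lambda(q_1^*-\Delta q_1^*)+\tau m<0\tag{6.2}$$
hold on $\overline{B_{2r}}\subset\Omega$. They persist when $m$ is a small multiple of a fixed bump function. Fix such an $m\ne0$.

Take cutoffs $\zeta_1\in C_c^\infty(B_{2r})$ and $\zeta_2\in C_c^\infty(B_r)$ with values in $[0,1]$, equal to $1$ on $B_r$ and on $\operatorname{supp}m$, respectively. With a large constant $C_0$, set
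$$\overline\alpha:=\zeta_1q_1^*+(1-\zeta_1)C_0,\qquad\underline\alpha:=\zeta_2+(1-\zeta_2)\overline\alpha .$$
Then $\mathbf p^0,\mathbf p^*,\mathbf q^*\in\mathbf K(\overline\alpha)$. For every $\alpha\in\mathcal A_{\rm ad}$, the function $\varphi:=\alpha-\overline\alpha$ is nonpositive and belongs to $H_0^1(B_r)$. Moreover,
$$\mathbf q_\alpha:=\mathbf q^*+\varphi\mathbf e_1\in\mathbf K(\alpha),\tag{6.3}$$
since on $B_r$ its first component is $\alpha$ and its second has modulus below $1$.

In particular, $\mathbf p(\overline\alpha)=\mathbf p^0$. As $M\operatorname{div}(\mathbf p^0-\mathbf p^*)=\partial_1m\ne0$, statement (iii) holds.

*Step 2: The relaxed control.* On $\operatorname{supp}m$ set
$$s:=\frac{1+2\beta}{3+2\beta}\,z_1,\qquad a^*:=p_1^*-s,\qquad c^*:=\frac m{\kappa s}\,dx\,\delta_{a^*(x)} .$$
There $\underline\alpha=1<a^*<\overline\alpha$, $S_{a^*}(p_1^*)=s$ and $S_{a^*}(p_2^*)=0$. Hence (6.1) says that $\mathbf p^*=\mathbf p(\overline\alpha,c^*)$.

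Write $\Pi^*:=\Pi(\overline\alpha,c^*)$ and $E^*:=E_{c^*}(\mathbf p^*)(\Omega)$; both are positive. We have $\overline\alpha-a^*=z_1+s=\frac{4(1+\beta)}{1+2\beta}s$, and so
$$\frac\lambda2(z_1+s)^2+\tau\xi\vartheta s^2=\frac{4\lambda(1+\beta)(3+2\beta)}{(1+2\beta)^2}\,s^2=\tau\kappa sz_1 .$$
Integrating against $m/(\kappa s)$ gives
$$\frac\lambda2\Pi^*+\tau\xi\vartheta E^*=\tau(m,z_1).\tag{6.4}$$

Let $y^*:=|\operatorname{div}\mathbf p^*|_{L^2}^2+\vartheta E^*$. Multiply $f$, $m$, all fields, the bounds and the levels by one large constant. This preserves (6.1), (6.3), (6.4) and the last inequality of (6.2). We may therefore assume that
$$\overline\sigma^2:=|\Omega|^{-2}y^*-\tau\xi|\Omega|>0,$$
and we choose any $\underline\sigma\in(0,\overline\sigma)$.

Since $w$ is constant, $F(R\rho)=F_0(\rho(\overline\Omega))$ for a convex function $F_0$ with $F_0'(y^*)=\tau\xi$. The function
$$F_1(y):=F_0(y)-F_0(y^*)-\tau\xi(y-y^*)$$
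is convex and nonnegative. Near $y^*$ it is a positive multiple of $(y-y^*)^2$.

*Step 3: The lower bound.* Let $\alpha\in\mathcal A_{\rm ad}$ and $\epsilon\ge0$. Put $\mathbf p:=\mathbf p_\epsilon(\alpha)$, $\mathbf d:=\mathbf p-\mathbf p^*$ and $y:=|\operatorname{div}\mathbf p|_{L^2}^2$. By (6.3), $\langle Q'(\mathbf p),\mathbf p-\mathbf q_\alpha\rangle\le0$. For $\epsilon>0$ this holds because the penalty is convex, nonnegative and zero at $\mathbf q_\alpha$. Expanding with (6.1), we find
$$0\ge(m,z_1)+(m,\varphi)-2\xi(\operatorname{div}\mathbf p^*,\operatorname{div}\mathbf d)+b(\mathbf d,\mathbf d-\varphi\mathbf e_1).$$
Add $\tau$ times this inequality to
$$J(\mathbf p,\alpha)=F_0(y^*)+\tau\xi(y-y^*)+F_1(y)+\frac\lambda2|\overline\alpha+\varphi|^2_{H^1}.$$
The terms linear in $\mathbf d$ cancel. The terms linear in $\varphi$ equal $\int(\lambda(\overline\alpha-\Delta\overline\alpha)+\tau m)\varphi\,dx$, which is nonnegative by (6.2). By (6.4), the constant terms add up to $J_{\rm rel}(\overline\alpha,c^*)$. Therefore
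$$J(\mathbf p,\alpha)\ge J_{\rm rel}(\overline\alpha,c^*)+F_1(y)+\mathcal H(\varphi,\mathbf d),\tag{6.5}$$
where
$$\mathcal H(\varphi,\mathbf d):=\frac\lambda2|\varphi|_{H^1}^2+\tau\xi|\operatorname{div}\mathbf d|_{L^2}^2+\tau\,b(\mathbf d,\mathbf d-\varphi\mathbf e_1).$$

On $V$, the product $(\nabla\cdot,\nabla\cdot)$ is the sum of the products of the divergences and of the curls. Completing squares, we obtain
$$\begin{aligned}\mathcal H(\varphi,\mathbf d)={}&2\lambda\big|\xi\operatorname{div}\mathbf d-\tfrac12\partial_1\varphi\big|_{L^2}^2+2\lambda\big|\operatorname{curl}\mathbf d+\tfrac12\partial_2\varphi\big|_{L^2}^2\\&+\tau\gamma\big|\mathbf d-\tfrac12\varphi\mathbf e_1\big|_{L^2}^2+\frac\lambda2\Big(1-\frac\gamma\beta\Big)|\varphi|_{L^2}^2 .\end{aligned}$$
Thus $\mathcal H$ is nonnegative and weakly lower semicontinuous. If it vanishes, then $\mathbf d=\frac12\varphi\mathbf e_1$ and $(\xi-1)\partial_1\varphi=0$, so that $\varphi=0$ and $\mathbf d=\mathbf0$.

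*Step 4: Conclusion.* The sequences in (ii) satisfy $\limsup J(\mathbf p_n,\alpha_n)\le J_{\rm rel}(\overline\alpha,c^*)$ by Theorem 5.1, and they are bounded. By (6.5), $\mathcal H\to0$, $F_1\to0$ and $J\to J_{\rm rel}(\overline\alpha,c^*)$ along them. The first limit gives the two weak convergences. The second gives $|\operatorname{div}\mathbf p_n|_{L^2}^2\to y^*$, and the third then gives the limit of $|\alpha_n|^2_{H^1}$. This proves (ii).

A solution of $(\mathbb P_0)$ would form a constant minimizing sequence, which contradicts (ii) because $\Pi^*>0$. ∎

## 7. Conclusion

In the plane, the smoothed bilevel denoising problem with $H^1$ weights and exact constraints relaxes to a problem in which the optimizer chooses, besides the weight, a quadratic penalty with up to two thresholds per point. The constants (1.1) give the strength of this penalty and the variance it adds to the residual. Both effects can occur along the global solutions of the regularized problems of [15] when $\epsilon\to0$ with $\beta$ fixed. For relaxed solutions they are small when $\beta$ is small compared with $\lambda$.

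Three questions are left open here. The limit of $(\mathbb P_\epsilon)$ for general data may involve holes that are too small to be enforced by the penalty. For a general forward operator, Kelvin's formula is no longer available. Finally, we do not know whether nonexistence can occur with constant bounds on the weight.

## REFERENCES

[1] D. R. Adams and S. Lenhart. An obstacle control problem with a source term. *Appl. Math. Optim.*, 47:79–95, 2003.

[2] D. R. Adams, S. Lenhart, and J. Yong. Optimal control of the obstacle for an elliptic variational inequality. *Appl. Math. Optim.*, 38:121–140, 1998.

[3] H. Attouch and C. Picard. Variational inequalities with varying obstacles: the general form of the limit problem. *J. Funct. Anal.*, 50:329–386, 1983.

[4] M. Bergounioux and S. Lenhart. Optimal control of bilateral obstacle problems. *SIAM J. Control Optim.*, 43:240–255, 2004.

[5] L. Boccardo, T. Gallouët, and L. Orsina. Existence and uniqueness of entropy solutions for nonlinear elliptic equations with measure data. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 13:539–551, 1996.

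[6] L. Boccardo and F. Murat. Nouveaux résultats de convergence dans des problèmes unilatéraux. In *Collège de France Seminar, Vol. II*, pages 64–85. Pitman, 1982.

[7] G. Buttazzo and G. Dal Maso. Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions. *Appl. Math. Optim.*, 23:17–49, 1991.

[8] L. Carbone and F. Colombini. On convergence of functionals with unilateral constraints. *J. Math. Pures Appl.*, 59:465–500, 1980.

[9] D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs, I and II. In *Collège de France Seminar, Vols. II and III*. Pitman, 1982.

[10] G. Dal Maso, A. Defranceschi, and E. Vitali. Integral representation for a class of $C^1$-convex functionals. *J. Math. Pures Appl.*, 73:1–46, 1994.

[11] G. Dal Maso and P. Longo. Γ-limits of obstacles. *Ann. Mat. Pura Appl.*, 128:1–50, 1981.

[12] J.-M. Delort. Existence de nappes de tourbillon en dimension deux. *J. Amer. Math. Soc.*, 4:553–586, 1991.

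[13] M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, second edition, 2011.

[14] R. Herzog, C. Meyer, and G. Wachsmuth. Integrability of displacement and stresses in linear and nonlinear elasticity with mixed boundary conditions. *J. Math. Anal. Appl.*, 382:802–813, 2011.

[15] M. Hintermüller and C. N. Rautenberg. Optimal selection of the regularization function in a weighted total variation model. Part I: Modelling and theory. *J. Math. Imaging Vision*, 59:498–514, 2017.

[16] M. Hintermüller, C. N. Rautenberg, T. Wu, and A. Langer. Optimal selection of the regularization function in a weighted total variation model. Part II: Algorithm, its analysis and numerical tests. *J. Math. Imaging Vision*, 59:515–533, 2017.

[17] K. Ito and K. Kunisch. Optimal control of obstacle problems by $H^1$-obstacles. *Appl. Math. Optim.*, 56:1–17, 2007.

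[18] J.-L. Menaldi and C. N. Rautenberg. On some quasi-variational inequalities and other problems with moving sets. arXiv:2106.13665, 2021.

[19] V. Pagliari, K. Papafitsoros, B. Raiţă, and A. Vikelis. Bilevel training schemes in imaging for total-variation-type functionals with convex integrands. arXiv:2112.10682, 2021.

[20] M. H. Strömqvist. Optimal control of the obstacle problem in a perforated domain. *Appl. Math. Optim.*, 66:239–255, 2012.
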